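# The Communication Cost of Exact Community Recovery over Signed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the signed stochastic block model (SSBM) with logarithmic degrees, the positive and the negative edges may jointly determine the two communities even though neither kind does so alone. We ask how many bits are needed for exact recovery when the two kinds of edges are held by different parties, and we answer this up to polylogarithmic factors at every point strictly above the information-theoretic limit. The cost is $n^{e_1}$ for a single message and $n^{e_2}$ for two or more messages, with explicit exponents $e_2\le e_1<1$. A second message can save a polynomial factor, while further messages cannot. If the party who must recover the communities holds the more informative edges, the cost is polynomially larger than the amount of information this party lacks. Our protocols run in nearly-linear time. Our lower bounds apply to all randomized protocols and show that the success probability below the stated cost is superpolynomially small.

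## 1 INTRODUCTION

A signed graph records friendly ties by positive edges and hostile ties by negative edges. In the balance theory of Harary (1953), both kinds of ties reflect a division of the nodes into two camps. However, they need not be stored together. For example, one service may know who follows whom, while another knows who has blocked whom.

The signed stochastic block model (SSBM) quantifies the value of combining such records. In its logarithmic degree regime, the positive and negative edges carry amounts of information $I_+$ and $I_-$, and the threshold for exact recovery is $I_++I_-=1$. Wang, Wang, and So (2022) reached this threshold by applying power iterations (PIs) and generalized power iterations (GPIs) to a centered version of $A^+-\xi A^-$. Here $A^+$ and $A^-$ are the two adjacency matrices and $\xi$ is a likelihood weight. Forming this matrix requires both graphs to be in one place.

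In this paper, Alice holds $A^+$, Bob holds $A^-$, and Bob has to output the communities. We ask how many bits they must exchange. Sending a whole graph takes about $n\log^2n$ bits. On the other hand, Bob can label all but about $n^{1-I_-}$ nodes by himself. The difficulty is that he does not know where his errors are, and Alice makes errors of her own.

### 1.1 Related Works

The exact recovery threshold for unsigned graphs is due to Abbe et al. (2016) and Mossel et al. (2016). Abbe and Sandon (2015) expressed it for general block models through the Chernoff–Hellinger divergence, and Jog and Loh (2015) and Yun and Proutiere (2016) treated labeled edges. Below the threshold, the optimal number of misclassified nodes is also known (Yun and Proutiere, 2016; Zhang and Zhou, 2016). In these works, one algorithm sees all the data.

Chen et al. (2016) studied graph clustering with the edges spread over several sites. In the message-passing model, they showed that about $n$ bits per site are sufficient and, in the worst case, necessary. Mitzenmacher and Tsourakakis (2016) and Basu et al. (2026) restricted the number of queries to the graph rather than the number of transmitted bits. We are not aware of an earlier sublinear protocol, or of a communication lower bound, for the problem considered here.

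Our problem is a form of coding with side information (Slepian and Wolf, 1973; Orlitsky and Roche, 2001), where interaction is known to help (Orlitsky, 1990). In our setting the rate per node tends to zero, and the cost is governed by rare nodes. The function $H$ below is the error-exponent trade-off of Hoeffding (1965), and we use it much as in erasure decoding (Forney, 1968).

Our interactive lower bound adapts several ideas from communication complexity. These are the corruption method of Razborov (1992), the square-root calculus of Bar-Yossef et al. (2004), the conditioning used by Barak et al. (2013), and the insertion of many intersections into a rectangle, as in Klauck (2010).

### 1.2 Main Contributions

(1) We give a one-message protocol and two two-message protocols that achieve exact recovery with sublinear communication in nearly-linear time.

(2) We prove that the better of the two-message protocols is optimal, up to polylogarithmic factors, among protocols with any number of messages.

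(3) We prove a matching lower bound for one message. This determines exactly when interaction saves a polynomial factor.

### 1.3 Notation

We write $L=\log n$ and $\delta=(\log L)/L$, so that $n^\delta=L$. The sign function acts entrywise, with $\operatorname{sign}(0)=1$. For a sign vector $x$, we let $x^{\oplus j}$ be $x$ with its $j$-th entry negated. We use $\|\cdot\|$ for the Euclidean and spectral norms, and "w.p." for "with probability". Implied constants depend only on the model parameters, and $n$ is sufficiently large. A statement in which the index $\pm$ is omitted applies to either sign.

## 2 PRELIMINARIES AND MAIN RESULTS

In this section, we introduce the model and the two exponents. We then present the protocols and their guarantees.

### 2.1 Signed Stochastic Block Model with Two Parties

**Definition 1 (SSBM).** Let $n$ be even, and let $x^*$ be uniform among the vectors in $\{\pm1\}^n$ with zero sum. Given $x^*$, the pairs of nodes are independent. A pair with equal labels is a positive edge w.p. $p^+$, a negative edge w.p. $p^-$, and a non-edge otherwise. For a pair with different labels, the probabilities are $q^+$ and $q^-$. The adjacency matrices of the positive and negative edges are $A^+$ and $A^-$.

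We take $p^\pm=\alpha^\pm L/n$ and $q^\pm=\beta^\pm L/n$, and we put
$$I_\pm=\tfrac12\big(\sqrt{\alpha^\pm}-\sqrt{\beta^\pm}\big)^2 .$$

**Assumption 1.** The constants $\alpha^\pm,\beta^\pm$ are positive and known to both parties. Moreover, $0<I_-<1$ and $I_++I_->1$.

Thus exact recovery is possible from both graphs but not from Bob's alone. The two signs play symmetric roles in the model, so it is only a convention that Bob holds the negative edges.

**Definition 2 (Protocol).** Alice sees $A^+$ and Bob sees $A^-$. They exchange messages and may use shared and private randomness. The *cost* is the largest number of bits exchanged in any execution. The protocol *succeeds* if Bob outputs $x^*$ or $-x^*$. It is *one-way* if it consists of a single message from Alice to Bob.

### 2.2 Scores and Exponents

Let $\lambda_\pm=\log(\alpha^\pm/\beta^\pm)$, and define the *scores* $s^\pm=\lambda_\pm A^\pm x^*$. Their sum is $\lambda_+(A^+-\xi A^-)x^*$, where $\xi=-\lambda_-/\lambda_+$ is the weight of Wang, Wang, and So (2022). For each sign, define
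$$D(\theta)=\tfrac12\big(\alpha+\beta-\alpha^{1-\theta}\beta^{\theta}-\alpha^{\theta}\beta^{1-\theta}\big).$$
This function is strictly concave and symmetric about $1/2$, where it equals $I$. Let
$$H(r)=\max_{0\le\theta\le1/2}\frac{D(\theta)-\theta r}{1-\theta}\quad\text{for } r\ge I,\qquad H(r)=I\quad\text{for } r\le I. \tag{1}$$
The two formulas agree at $r=I$. The function $H$ is nonnegative, nonincreasing, and 1-Lipschitz, and $H(r)<I$ for $r>I$.

The meaning of $H$ is as follows. A party who wants confident errors to have probability $n^{-r}$ has to treat about $n^{1-H(r)}$ nodes as doubtful. In particular, Bob can confine all his errors to a list of about $n^\ell$ nodes, where
$$\ell=1-H_-(1)>1-I_- .$$
The two exponents are
$$e_1=1-\min\{I_-,\,H_+(\ell)\},\qquad e_2=1-\max\big\{H_-(1),\,\min\{I_+,I_-\}\big\}. \tag{2}$$
Clearly $1-I_-\le e_2\le e_1$. Taking $\theta=1/2$ in (1) gives $H(r)\ge\min\{I,2I-r\}$. Hence $\ell\le2-2I_-<2I_+$, so $H_+(\ell)>0$ and $e_1<1$.

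### 2.3 Protocols and Their Guarantees

We use a standard property of BCH codes. For $k<n/2$, there is an $\mathbb F_2$-linear map from $n$ bits to $O(kL)$ bits that is injective on vectors of weight at most $k$ (see, e.g., Dodis et al., 2008). We call its value a *syndrome*. A sign vector can be recovered from its syndrome and any sign vector within Hamming distance $k$. With fast polynomial arithmetic, encoding and decoding take $nL^{O(1)}$ time (Justesen, 1976).

Set
$$r_-=1+\delta,\quad r_+=\max\{I_+,\ell+2\delta\},\quad t_\pm=(r_\pm-H_\pm(r_\pm))L,\quad k=\big\lceil n^{1-\min\{I_+,I_-\}}L\big\rceil .$$

> **Algorithm 1: Two-Party Community Recovery**
>
> *Local stage (run by each party on its own graph).*
> 1. Set $W=\lambda(A-\bar a\mathbf 1\mathbf 1^\top)$, where $\bar a=\mathbf 1^\top A\mathbf 1/n^2$.
> 2. Run $\lceil L\rceil$ PIs $y\leftarrow Wy/\|Wy\|$ from a uniformly random unit vector, and set $\hat x=\operatorname{sign}(y)$.
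> 3. Run $\lceil L\rceil$ GPIs $\hat x\leftarrow\operatorname{sign}(W\hat x)$, and then replace $\hat x$ by $\hat x_1\hat x$.
> 4. Compute $\hat s=\lambda A\hat x$ and the list $\mathcal L=\{i:|\hat s_i|\le t\}$.
>
> *Communication stage (one of the following).*
> - **LIST.** Bob sends $\mathcal L^-$. Alice returns her scores on $\mathcal L^-$.
> - **COMPARE.** Bob sends the syndrome of $\operatorname{sign}(\hat s^-)$. Alice decodes it and returns the nodes where their signs differ, together with her scores there.
> - **ONE-WAY.** Alice sends the syndrome of $\operatorname{sign}(\hat s^+)$, the list $\mathcal L^+$, and her scores on $\mathcal L^+$. Bob decodes her signs.
>
> *Output.* If Bob has received $\hat s_i^+$, he labels $i$ by $\operatorname{sign}(\hat s_i^++\hat s_i^-)$. In ONE-WAY, he uses Alice's sign on $\mathcal L^-\setminus\mathcal L^+$. At all other nodes, he uses his own sign.

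A score is sent as the integer $(A\hat x)_i$. An execution is aborted if it would exceed the cost stated below.

**Theorem 1.** *Suppose that Assumption 1 holds. Then ONE-WAY has cost $O(n^{e_1}\log^4n)$, and the cheaper of LIST and COMPARE has cost $O(n^{e_2}\log^3n)$. With probability $1-O(1/\log n)$, each of them succeeds in $n(\log n)^{O(1)}$ time.*

Our main theorem shows that both exponents are optimal.

**Theorem 2.** *Suppose that Assumption 1 holds. Then the success probability is at most $\exp(-\Omega(\log^3n))$ for*

*(i) every one-way protocol of cost at most $n^{e_1}/\log^{22}n$;*

*(ii) every protocol of cost at most $n^{e_2}/\log^{22}n$, with any number of messages.*

Up to polylogarithmic factors, the interactive cost therefore has three phases.

| Strength of Alice's graph | Optimal cost | Quantity that sets the cost |
|---|---|---|
| $I_+\ge I_-$ | $n^{1-I_-}$ | number of Bob's errors |
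| $H_-(1)\le I_+<I_-$ | $n^{1-I_+}$ | number of Alice's errors |
| $I_+<H_-(1)$ | $n^{1-H_-(1)}$ | number of Bob's doubtful nodes |

A helper who knew $x^*$ could correct Bob with a syndrome of about $n^{1-I_-}$ bits. Alice matches this exponent if and only if $I_+\ge I_-$.

**Corollary 1.** *Suppose that Assumption 1 holds and that both parties must output the communities. Then the optimal cost is $n^{1-\min\{I_+,I_-\}}$ up to polylogarithmic factors.*

## 3 PROOFS OF MAIN RESULTS

In this section, we state the ingredients of the proofs. Section 3.1 concerns the protocols, Section 3.2 reduces the lower bounds to a game with independent coordinates, and Section 3.3 analyzes that game. Complete proofs are given in the supplementary material.

### 3.1 Analysis of the Protocols

Without loss of generality, let $x_1^*=1$ in this subsection. Each party can compute all of its scores accurately, even when it cannot compute all the labels. Abbe et al. (2020) proved a related entrywise approximation for eigenvectors.

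**Lemma 1.** *With probability $1-n^{-\Omega(1)}$, we have $\max_i|\hat s_i^\pm-s_i^\pm|=O(1)$.*

**Lemma 2.** *Let $r\ge I$ and $t=(r-H(r))L$, and let $C$ be a constant. Then*
$$\mathbb P(x_i^*s_i\le t+C)=O(n^{-H(r)}),\qquad \mathbb P(x_i^*s_i\le -t+C)=O(n^{-r}).$$
*For the intersection of one such event for each sign, the bounds multiply. Moreover, $\mathbb P(x_i^*(s_i^++s_i^-)\le C)=O(n^{-I_+-I_-})$.*

### 3.2 Reduction to a Coordinate Game

We use two channels with input $x\in\{\pm1\}$.

- The *erasure channel* $\mathsf E(\tau)$ outputs "?" w.p. $\tau$, and $x$ otherwise.
- The *flag channel* $\mathsf F(\sigma,\rho)$ outputs the flagged symbol $x'$ w.p. $\sigma$, the flagged symbol $(-x)'$ w.p. $\rho$, and $x$ otherwise. The output $(-x)'$ is called an *error*.

For a given party, $\mathsf E(\tau)$ is *admissible* if $\tau\le n^{-I}/L^2$. The channel $\mathsf F(\sigma,\rho)$ is *admissible* if $\sigma\le n^{-H(r)}/L^2$ and $\rho\le n^{-r}/L^2$ for some $r\ge I$.

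**Definition 3 (Coordinate Game).** Let $m=\lfloor n/L^2\rfloor$, and let $X$ be uniform on $\{\pm1\}^m$. Alice sees $Y$ and Bob sees $Z$, obtained by passing the entries of $X$ independently through their respective channels. They win if Bob outputs $X$.

**Proposition 1.** *Suppose that both channels are admissible and that a protocol for the SSBM succeeds w.p. $p$. Then a deterministic protocol of no larger cost wins the game w.p. at least $pe^{-O(L^2)}-e^{-\sqrt n}$. It is one-way if the original protocol is.*

The factor $e^{-O(L^2)}$ pays for the equal community sizes and for the disjointness of the two edge sets. Because of this factor, we need very small bounds on the winning probability.

### 3.3 Analysis of the Coordinate Game

Put
$$\tau=\frac{n^{-I_+}}{L^2},\quad \sigma=\frac{n^{-H_-(1)}}{L^9},\quad \rho=\frac{L^5}{n},\quad \sigma_A=\frac{n^{-H_+(\ell)}}{L^{19}},\quad \rho_A=\frac{L^{15}}{n^{\ell}}. \tag{3}$$
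The channel $\mathsf E(\tau)$ is admissible for Alice. Since $H$ is 1-Lipschitz, $\mathsf F(\sigma,\rho)$ is admissible for Bob, with $r=1-7\delta$. If $I_+<\ell$, then $\mathsf F(\sigma_A,\rho_A)$ is admissible for Alice, with $r=\ell-17\delta$. Note that Bob has only about $\rho m\sim L^3$ errors.

**Proposition 2.** *Suppose that $I_+<1$, Alice's channel is $\mathsf E(\tau)$, and Bob's channel is $\mathsf F(\sigma,\rho)$. Then a deterministic protocol of cost $o(m\min\{\tau,\sigma\})$ wins w.p. at most $e^{-\Omega(L^3)}$.*

The proof shows that a short transcript cannot rule out further errors. The inputs on which Bob has found all his errors are greatly outweighed by inputs with the same transcript on which he has missed some.

**Proposition 3.** *Suppose that Bob's channel is $\mathsf F(\sigma,\rho)$. A deterministic one-way protocol wins w.p. at most $e^{-\Omega(L^3)}$ in each of the following cases:*

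*(a) $I_+<1$, Alice's channel is $\mathsf E(\tau)$, and the cost is $o(\tau m)$;*

*(b) $I_+<\ell$, Alice's channel is $\mathsf F(\sigma_A,\rho_A)$, and the cost is $o(\sigma_Am)$.*

## 4 NUMERICAL EXAMPLES

The exponents simplify when the degree constants are large. As $\alpha,\beta\to\infty$ with $I$ fixed, we have $D(\theta)\to4I\theta(1-\theta)$, and therefore
$$H(r)\to\big(\max\{2\sqrt I-\sqrt r,\,0\}\big)^2\quad\text{for } r\ge I .$$
The following table evaluates (2) in this limit. Its entries are values of the formulas rather than simulation results.

| $I_+$ | $I_-$ | Helper knows $x^*$: $1-I_-$ | Interactive: $e_2$ | One-way: $e_1$ |
|---|---|---|---|---|
| 0.90 | 0.15 | 0.85 | 0.85 | 0.85 |
| 0.55 | 0.55 | 0.45 | 0.45 | 0.63 |
| 0.40 | 0.64 | 0.36 | 0.60 | 0.78 |
| 0.15 | 0.90 | 0.10 | 0.19 | 0.89 |

All three phases occur. The second row shows that interaction can help even when the two signs are equally informative. In the last row, a message from Bob lowers the cost from about $n^{0.89}$ to about $n^{0.19}$.

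## 5 CONCLUSION

We determined, up to polylogarithmic factors, the communication needed for exact recovery when the positive and negative edges of a signed graph are held separately. It is always sublinear, and two messages attain the optimal exponent. The exact logarithmic factors, the boundary case $I_++I_-=1$, and the trade-off between the two parties' individual budgets remain open.

---

# Supplementary Material

## A Proofs in Section 3.1

For $\theta_\pm\in[0,1]$, the independence of the pairs and the inequality $1+u\le e^u$ give
$$\mathbb E\exp\big(-\theta_+x_i^*s_i^+-\theta_-x_i^*s_i^-\big)=O\big(n^{-D_+(\theta_+)-D_-(\theta_-)}\big). \tag{4}$$
Indeed, each of the $n/2-1$ pairs within the community of $i$ contributes the factor $1+\sum_\pm p^\pm(e^{-\theta_\pm\lambda_\pm}-1)$. Each of the other $n/2$ pairs contributes $1+\sum_\pm q^\pm(e^{\theta_\pm\lambda_\pm}-1)$. The bound is unchanged if a bounded number of pairs are omitted from the scores.

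### A.1 Proof of Lemma 1

Fix a sign, and call node $i$ *weak* if $x_i^*s_i\le IL$. By (4) with $\theta=1/2$, this has probability $O(n^{-I/2})$. Hence, w.p. $1-n^{-\Omega(1)}$, node 1 is not weak and there are at most $n^{1-I/4}$ weak nodes.

Let $d_0=\lceil4/I\rceil$, and fix a node together with $d_0$ other nodes. Omitting the pairs inside this set changes its scores by $O(1)$. It also makes them independent of one another and of the omitted pairs. Thus the probability that some node has $d_0$ weak neighbors is at most
$$n^{d_0+1}\,O(L/n)^{d_0}\,O(n^{-I/2})^{d_0}=n^{-\Omega(1)}.$$

By Lei and Rinaldo (2015, Theorem 5.2), a graph with independent edges of probability $O(L/n)$ satisfies $\|A-\mathbb EA\|=O(\sqrt L)$ w.p. at least $1-1/n$. We apply this conditionally on $x^*$. Since $n|\bar a-(p+q)/2|\le\|A-\mathbb EA\|+p$, we obtain
$$W=\frac{KL}{n}x^*x^{*\top}+N,\qquad K=\tfrac12\lambda(\alpha-\beta)>0,\qquad\|N\|=O(\sqrt L).$$
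So $W$ has one eigenvalue $(1+o(1))KL$, and all its other eigenvalues are $O(\sqrt L)$ in modulus. The initial vector has overlap at least $1/n$ in modulus with the leading eigenvector w.p. $1-O(n^{-1/2})$. By the Davis–Kahan theorem, the PIs then end within distance $O(L^{-1/2})$ of $\pm x^*/\sqrt n$. Step 2 therefore makes $O(n/L)$ errors relative to one of $\pm x^*$. We treat the case of $x^*$, as the other is identical.

Write a GPI iterate as $x^*+u+v$. Here $u$ is supported on the weak nodes, and $v$ is supported on the set $S$ of misclassified nodes that are not weak. The bounds on weak nodes give $\|Wu\|_\infty=O(1)$. If $|S|=O(n/L)$, then also $\|Wv-Nv\|_\infty=O(1)$.

Consequently, a node $i$ that is not weak can be misclassified in the next iterate only if $|(Nv)_i|\ge IL/2$. The number of such nodes is at most $16\|N\|^2|S|/(IL)^2=O(|S|/L)$. After $\lceil L\rceil$ GPIs, only weak nodes can be misclassified. Since node 1 is not weak, Step 3 chooses the correct global sign. It follows that $|\hat s_i-s_i|\le2|\lambda|d_0$ for all $i$. ∎

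### A.2 Proof of Lemma 2

Let $\theta$ attain the maximum in (1), so that $D(\theta)=D(1-\theta)=\theta r+(1-\theta)H(r)$. Markov's inequality and (4) with parameter $\theta$ bound the first probability by
$$O\big(e^{\theta t}n^{-D(\theta)}\big)=O(n^{-H(r)}).$$
With parameter $1-\theta$, they bound the second by
$$O\big(e^{-(1-\theta)t}n^{-D(\theta)}\big)=O(n^{-r}).$$
For an intersection, use both parameters in (4) at once. For the sum of the scores, take $\theta_+=\theta_-=1/2$. ∎

## B Proof of Proposition 1

**Step 1: Making the graphs independent.** Consider a reference model in which the labels are i.i.d. uniform and the two graphs are independent given the labels. The graph of sign $\pm$ has edge probability $p^\pm/(1-p^\mp)$ within communities and $q^\pm/(1-q^\mp)$ across them.

Condition this model on two events: the labels have zero sum, and no pair is an edge of both graphs. For a pair within a community, the three remaining outcomes have odds $p^+:p^-:(1-p^+-p^-)$, and similarly across communities. The probability of the second event is the same for all labelings with zero sum, and it is $e^{-O(L^2)}$. The first event has probability $\Theta(n^{-1/2})$. Hence the conditioned model is the SSBM, and the protocol succeeds in the reference model w.p. at least $pe^{-O(L^2)}$.

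**Step 2: Isolating $m$ nodes.** Generate the reference model from independent uniform variables $\omega_{ij}^\pm\in[0,1]$. An edge is present when its variable is below the appropriate probability. Let $\bar p=O(L/n)$ be the largest edge probability.

Fix a set $\mathcal U$ of $2m$ nodes, and mark each pair in $\mathcal U$ with $\min\{\omega_{ij}^+,\omega_{ij}^-\}\le\bar p$. The expected number of marked pairs is $O(m/L)$. By Chernoff bounds, the following hold except w.p. $e^{-\sqrt n}$:

- at most $m/2$ pairs are marked;
- each label occurs $n/2+O(n/L^2)$ times outside $\mathcal U$.

On this event, let $\mathcal T$ consist of the first $m$ nodes of $\mathcal U$ that lie in no marked pair. This set is chosen independently of the labels, and its nodes have no neighbors in $\mathcal U$.

Make public all labels outside $\mathcal T$, and all variables $\omega_{ij}^\pm$ except those between $\mathcal T$ and $\mathcal U^c$. This determines every edge other than those between $\mathcal T$ and $\mathcal U^c$. Given the public data, the labels on $\mathcal T$ are i.i.d. uniform. Given these labels as well, the neighborhoods of the nodes of $\mathcal T$ are independent across nodes and signs.

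**Step 3: Simulating the neighborhoods.** Fix a sign. For a node of $\mathcal T$ with label $x$, let $P_x$ be the joint law of its numbers of neighbors with labels $1$ and $-1$. Given these counts, the neighbors are uniformly distributed, whatever $x$ is. Under $P_1$, the counts are independent binomials with means $\alpha L/2+o(1)$ and $\beta L/2+o(1)$. Under $P_{-1}$, the means are exchanged.

For $\theta\in[0,1/2]$, let
$$o_1=\Big(\big\lceil\tfrac L2\alpha^{1-\theta}\beta^\theta\big\rceil,\ \big\lceil\tfrac L2\alpha^\theta\beta^{1-\theta}\big\rceil\Big),$$
and let $o_{-1}$ be the reversed pair. Stirling's formula gives, uniformly in $\theta$,
$$P_x(o_x)=\Theta\big(n^{-a(\theta)}/L\big),\qquad P_x(o_{-x})=\Theta\big(n^{-b(\theta)}/L\big),$$
where $a=D-\theta D'$ and $b=D+(1-\theta)D'$.

Let $r\ge I$, and let $\theta$ attain the maximum in (1). The objective in (1) has derivative $(b(\theta)-r)/(1-\theta)^2$, and $b$ decreases on $[0,1/2]$ to $b(1/2)=I$. Thus either $b(\theta)=r$, or $\theta=0$ and $b(0)<r$. Since $a=(D-\theta b)/(1-\theta)$, in both cases we have $a(\theta)=H(r)$ and $b(\theta)\le r$.

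For an admissible $\mathsf F(\sigma,\rho)$, it follows that $P_x(o_x)\ge2\sigma$ and $P_x(o_{-x})\ge2\rho$. Removing mass $\sigma$ at $o_x$ and mass $\rho$ at $o_{-x}$ from $P_x$ therefore leaves a nonnegative measure, even if $o_1=o_{-1}$.

A party who sees a flagged symbol $y'$ uses the counts $o_y$. A party who sees an unflagged symbol $x$ samples from the normalized remainder of $P_x$. The resulting counts have law exactly $P_x$. An admissible erasure channel is first turned into $\mathsf F(\tau/2,\tau/2)$ by replacing each "?" with a random flagged symbol.

The players of the game can thus sample the public data, identify $X$ with the labels on $\mathcal T$, and generate their graphs without communication. They then run the protocol, and Bob fixes the global sign using a public label. Finally, fix the randomness at its most favorable value. ∎

## C Proofs in Section 3.3

### C.1 Required Technical Lemmas

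Let Alice's channel be $\mathsf E(\tau)$ and Bob's be $\mathsf F(\sigma,\rho)$. In Lemma 3 we also allow $\sigma=\rho=0$, in which case $Z=X$.

Call a coordinate a *conflict* if $(Y_j,Z_j)=(-x,x')$ for some $x\in\{\pm1\}$. Every conflict is an error of Bob's, and a coordinate is a conflict w.p. $\pi=(1-\tau)\rho$. Let $\mu$ be the law of $(Y_j,Z_j)$ given that there is no conflict. Then
$$\tfrac12\ge\mu(x,x)\sim\tfrac12,\qquad\mu(?,x)\sim\tfrac\tau2,\qquad\mu(x,x')\sim\tfrac\sigma2,\qquad\mu(Y_j=\,?)\sim\tau. \tag{5}$$

Let $R=\mathcal A\times\mathcal B$ be a rectangle of inputs on $k$ coordinates, where in this section $k$ denotes any integer with $m/2\le k\le m$. Under $\mu^k$, put $U_j=(Y_{<j},Z_{>j})$ and define
$$f_j(y)=\mathbb P\big((Y_{<j},y,Y_{>j})\in\mathcal A\mid U_j\big),\qquad g_j(z)=\mathbb P\big((Z_{<j},z,Z_{>j})\in\mathcal B\mid U_j\big).$$
Given $U_j$, the blocks $Y_{>j}$, $Z_{<j}$, and $(Y_j,Z_j)$ are independent. Hence
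$$\mathbb E[1_R\mid U_j,Y_j,Z_j]=f_j(Y_j)g_j(Z_j).$$
Moreover, for every pair $(y,z)$, including a conflict, $\mathbb E[f_j(y)g_j(z)]$ is the $\mu^{k-1}$-measure of the *section* of $R$ obtained by fixing coordinate $j$ to $(y,z)$. A section is again a rectangle.

**Lemma 3.** *Let $\mu^k(R)=e^{-\kappa}$ with $\kappa\le k/2$. Under $\mathbb Q$, draw $(Y,Z)$ from $\mu^k(\cdot\mid R)$ and, independently, a uniform index $j$. Then*

*(i) $\mathbb Q(Y_j=Z_j)\ge1/4$;*

*(ii) $\mathbb Q\big(Y_j=Z_j,\ f_j(-Y_j)<f_j(Y_j)/16\big)=O(\kappa/(\tau k))$;*

*(iii) if $\sigma>0$, then $\mathbb Q\big(Y_j=Z_j,\ g_j(Z_j')<g_j(Z_j)/4\big)=O(\kappa/(\sigma k))$.*

*Proof.* Under $\mu^k$, the probability that $Y$ and $Z$ differ in more than $k/2$ coordinates is at most $2^k\,o(1)^{k/2}\le e^{-\kappa}/2$. This proves (i).

For $h\ge0$, let $\operatorname{Ent}(h)=\mathbb E[h\log(h/\mathbb Eh)]$. This functional is convex. The inequality $\log u\ge2(1-u^{-1/2})$ gives
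$$\operatorname{Ent}(h)\ge2\sqrt{\mathbb Eh}\,\big(\sqrt{\mathbb Eh}-\mathbb E\sqrt h\big)\ge\operatorname{Var}(\sqrt h).$$
Reveal $Z$ first and then $Y_1,\dots,Y_k$. The chain rule yields
$$\kappa e^{-\kappa}=\operatorname{Ent}(1_R)\ge\sum_j\mathbb E\operatorname{Ent}\big(\mathbb E[1_R\mid Z,Y_{\le j}]\ \big|\ Z,Y_{<j}\big).$$
In the $j$-th term, the entropy is taken over $Y_j\sim\mu(\cdot\mid Z_j)$. By convexity, averaging out $Z_{<j}$ can only decrease this term, and the result is $\mathbb E\operatorname{Ent}(f_jg_j\mid U_j,Z_j)$. We argue in the same way with $Y$ revealed first, followed by $Z_k,\dots,Z_1$. Writing $\Phi_j(y,z)=\sqrt{f_j(y)g_j(z)}$, we obtain
$$\sum_j\mathbb E\big[\operatorname{Var}(\Phi_j\mid U_j,Z_j)+\operatorname{Var}(\Phi_j\mid U_j,Y_j)\big]\le2\kappa e^{-\kappa}. \tag{6}$$

Suppose that two atoms $u,v$ of $\mu$ lie in a common row or column of mass $w$. Then the $j$-th term of (6) is at least
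$$\frac{\mu(u)\mu(v)}{w}\,\mathbb E\big(\Phi_j(u)-\Phi_j(v)\big)^2 .$$
By (5), the coefficient is $\Omega(\tau)$ for each step of the path
$$(x,x),\quad(?,x),\quad(?,-x),\quad(-x,-x),$$
and it is $\Omega(\sigma)$ for the pair $(x,x),(x,x')$.

If $f_j(-x)<f_j(x)/16$, then some step of the path changes $\Phi_j$ by at least $\Phi_j(x,x)/10$. Otherwise all four values would be positive, and we would have
$$\sqrt{\frac{f_j(-x)}{f_j(x)}}=\frac{\Phi_j(-x,-x)\,\Phi_j(?,x)}{\Phi_j(?,-x)\,\Phi_j(x,x)}\ge\frac{0.7\cdot0.9}{1.2}>\frac14 .$$
The probability in (ii) equals
$$\frac{e^\kappa}{k}\sum_j\sum_x\mu(x,x)\,\mathbb E\big[\Phi_j(x,x)^2\,1\{f_j(-x)<f_j(x)/16\}\big],$$
so (ii) follows from (6). Similarly, $g_j(x')<g_j(x)/4$ implies $|\Phi_j(x,x)-\Phi_j(x,x')|\ge\Phi_j(x,x)/2$, which gives (iii). ∎

**Lemma 4.** *Let $\gamma=\min\{\tau,\sigma\}>0$. There is a constant $c>0$ with the following property. If $\mu^k(R)\ge e^{-c\gamma k}$, then for at least $k/16$ indices $j$, fixing coordinate $j$ to a suitable conflict gives a section of measure at least $2^{-10}\mu^k(R)$.*

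*Proof.* For small $c$, Lemma 3 shows that the event
$$Y_j=Z_j,\qquad f_j(-Y_j)\ge f_j(Y_j)/16,\qquad g_j(Z_j')\ge g_j(Z_j)/4$$
has $\mathbb Q$-probability at least $1/8$. Hence, for at least $k/16$ indices $j$, its conditional probability given $j$ is at least $1/16$. For such an index,
$$\frac{\mu^k(R)}{16}\le\frac12\sum_{x}64\,\mathbb E[f_j(-x)g_j(x')].$$
One of the two expectations is therefore at least $2^{-10}\mu^k(R)$. ∎

### C.2 Proof of Proposition 2

Let $B=o(\gamma m)$ be the cost, and note that $\gamma m=n^{\Omega(1)}$. The protocol partitions the inputs into at most $2^B$ rectangles. On each of them, Bob's output is a function of $Z$.

Let $\mathcal E$ be the set of coordinates at which Bob's output differs from the sign he sees. When the players win, $\mathcal E$ is his set of errors. By a Chernoff bound, they win with $|\mathcal E|>2\rho m$ w.p. at most $e^{-\rho m/3}$.

Discard the inputs with $|\mathcal E|>2\rho m$, and subdivide the rest of each rectangle according to $(\mathcal E,Y_{\mathcal E},Z_{\mathcal E})$. This produces at most $2^B(13m)^{2\rho m}=e^{o(\gamma m)}$ disjoint rectangles.

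Fix one such rectangle $R$. Let $\mathcal F\subseteq\mathcal E$ be the coordinates of $\mathcal E$ that are fixed to conflicts, and let $R'$ be the section on the other $k=m-|\mathcal F|$ coordinates. On a win, there is no conflict outside $\mathcal F$. Therefore
$$\mathbb P(\text{win},R)\le w_R:=(\pi/2)^{|\mathcal F|}(1-\pi)^k\mu^k(R').$$
The rectangles with $\mu^k(R')<e^{-c\gamma m/4}$ thus contribute $e^{-\Omega(\gamma m)}$ in total.

For any other rectangle, apply Lemma 4 to $R'$ and then to the resulting sections, for a total of $d=\lfloor2^{-18}\rho m\rfloor$ steps. This is allowed, since at least $m/2$ coordinates remain at each step and the measure stays above
$$2^{-10d}e^{-c\gamma m/4}\ge e^{-c\gamma m/2}.$$
Each step offers at least $m/32$ indices. We obtain at least $(m/32)^d/d!$ distinct sets of $d$ coordinates, each of which can be fixed to conflicts so as to leave a section of measure at least $2^{-10d}\mu^k(R')$.

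For each such set, consider the inputs in $R$ whose conflicts are exactly this set together with $\mathcal F$. These events are disjoint, so
$$\mathbb P(R)\ge\frac{(m/32)^d}{d!}\Big(\frac\pi2\Big)^d2^{-10d}\,w_R\ge\Big(\frac{\pi m}{2^{16}d}\Big)^dw_R\ge2^dw_R,$$
where we used $\pi\ge\rho/2$. Since the rectangles are disjoint, their total contribution is at most $2^{-d}$. The winning probability is therefore at most
$$e^{-\rho m/3}+e^{-\Omega(\gamma m)}+2^{-d}=e^{-\Omega(L^3)}.\qquad∎$$

### C.3 Proof of Proposition 3

For a message $M$, let $\mathcal A_M$ be the set of Alice's inputs that produce it, and let
$$h_M(x)=\mathbb P(Y\in\mathcal A_M\mid X=x).$$
Put $\eta=\rho/\sigma=L^{14}n^{-\ell}$. Call $j$ *pinned* for $(M,x)$ if $h_M(x^{\oplus j})\le\eta h_M(x)$. Let $\mathcal B_M$ be the set of vectors $x$ with at least $15m/16$ pinned coordinates.

We may assume that Bob outputs a maximizer of the posterior, which is proportional to $h_M(x)\,\mathbb P(Z\mid X=x)$. If $j$ is an error of Bob's, then flipping $X_j$ multiplies the second factor by $1/\eta$. Hence, on a win, all his errors are pinned. His error set is independent of $(M,X)$, so
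$$\mathbb P(\text{win})\le(1-\rho)^{m/16}+\sum_M\mathbb P(Y\in\mathcal A_M,\ X\in\mathcal B_M). \tag{7}$$
The first term is $e^{-\Omega(L^3)}$. It remains to bound each summand by $e^{-\Omega(\tau m)}$ in case (a), and by $e^{-\Omega(\sigma_Am)}$ in case (b). This suffices because $\tau m$ and $\sigma_Am$ are $n^{\Omega(1)}$ in the respective cases, and the cost is of smaller order.

**Case (a).** Apply Lemma 3 with $Z=X$ and $k=m$ to the rectangle $\mathcal A_M\times\mathcal B_M$. Suppose that its measure $e^{-\kappa}$ satisfies $\kappa\le c'\tau m$ for a small constant $c'$. Then the event
$$Y_j=X_j,\qquad f_j(-X_j)\ge f_j(X_j)/16,\qquad j\text{ is pinned}$$
has $\mathbb Q$-probability at least $\frac14-\frac1{16}-\frac1{16}=\frac18$.

On the other hand, we have
$$\mathbb P(Y\in\mathcal A_M,\,Y_j=X_j\mid X,Y_{<j})=(1-\tau)f_j(X_j)$$
and
$$\mathbb E[(1-\tau)f_j(-X_j)\mid X]\le h_M(X^{\oplus j}).$$
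The same probability is therefore at most
$$\frac{16e^\kappa}{m}\sum_j\mathbb E\big[1\{X\in\mathcal B_M,\ j\text{ pinned}\}\,h_M(X^{\oplus j})\big]\le16\eta=o(1).$$
This contradiction shows that $\kappa>c'\tau m$.

**Case (b).** Fix $x\in\mathcal B_M$ with $h_M(x)>0$. The symbol $x_j'$ has probability $\sigma_A$ under $x$ and probability $\rho_A$ under $x^{\oplus j}$. Hence
$$h_M(x^{\oplus j})\ge\frac{\rho_A}{\sigma_A}\,\mathbb P(Y\in\mathcal A_M,\ Y_j=x_j'\mid X=x).$$
For pinned $j$, this gives
$$\mathbb P(Y_j=x_j'\mid Y\in\mathcal A_M,\ X=x)\le\eta\sigma_A/\rho_A=\sigma_A/L .$$

Let $V$ count the pinned coordinates with $Y_j=x_j'$. Given $X=x$ and $Y\in\mathcal A_M$, Markov's inequality shows that $V\le\sigma_Am/4$ w.p. at least $1/2$. Given only $X=x$, the variable $V$ is binomial with mean at least $15\sigma_Am/16$. By a Chernoff bound,
$$h_M(x)\le2\,\mathbb P(V\le\sigma_Am/4\mid X=x)=e^{-\Omega(\sigma_Am)}.$$
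Averaging over $x$ bounds the summand in (7). ∎

## D Proofs of Theorem 1, Theorem 2, and Corollary 1

**Proof of Theorem 1.** We work on the event of Lemma 1, with $x_1^*=1$. The Lipschitz property of $H$ gives
$$H_-(r_-)\ge1-\ell-\delta,\qquad H_+(r_+)\ge H_+(\ell)-2\delta .$$
By Lemma 2, the union bound, and Markov's inequality, all of the following hold w.p. $1-O(1/L)$.

1. We have $\operatorname{sign}(\hat s^++\hat s^-)=x^*$, because $I_++I_->1$.
2. The vectors $\operatorname{sign}(\hat s^+)$ and $\operatorname{sign}(\hat s^-)$ differ in at most $k$ places, with $k$ as in Section 2.3. This uses Lemma 2 with $r=I_\pm$, for which $t=0$.
3. Bob's sign is correct outside $\mathcal L^-$, because $n^{1-r_-}=1/L$.
4. Alice's sign is correct on $\mathcal L^-\setminus\mathcal L^+$, because $n^{1-r_+-H_-(r_-)}\le1/L$.
5. The lists satisfy $|\mathcal L^-|\le n^\ell L^2$ and $|\mathcal L^+|\le n^{1-H_+(\ell)}L^3$.

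LIST succeeds by items 1 and 3, and it costs $O(n^\ell L^3)$. COMPARE succeeds by items 1 and 2, since two scores of the same sign have a sum of that sign. It costs $O(kL)$. As $e_2=\min\{\ell,\,1-\min\{I_+,I_-\}\}$, this proves the two-message bound.

ONE-WAY succeeds by items 1–4. It costs $O(kL+|\mathcal L^+|L)=O(n^{e_1}L^4)$, where we used $H_+(\ell)\le I_+$.

Finally, both graphs have $O(nL)$ edges except with exponentially small probability. The local stage then takes $O(nL^2)$ operations, and the syndrome computations take $nL^{O(1)}$ time. ∎

**Proof of Theorem 2.** By Proposition 1, it suffices in each case to find admissible channels for which the winning probability is $e^{-\Omega(L^3)}$.

First, let Alice see $X$, and let Bob's channel be $\mathsf E(\tau_B)$ with $\tau_B=n^{-I_-}/L^2$. Given $Z$, the erased entries are uniform, and a deterministic protocol of cost $B$ has at most $2^B$ possible outputs. Hence
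$$\mathbb P(\text{win})\le2^B(1-\tau_B/2)^m. \tag{8}$$
This is $e^{-n^{\Omega(1)}}$ when $B=o(n^{1-I_-}/L^4)$. It proves each part of the theorem whenever the corresponding exponent equals $1-I_-$.

If $e_2>1-I_-$, then $I_+<I_-<1$ and $e_2=1-\max\{I_+,H_-(1)\}$. By (3), we have $m\min\{\tau,\sigma\}=\Omega(n^{e_2}/L^{11})$. Part (ii) follows from Proposition 2.

If $e_1>1-I_-$, then $e_1=1-H_+(\ell)$. When $\ell\le I_+$, we have $I_+=H_+(\ell)<1$ and $\tau m=\Omega(n^{e_1}/L^4)$, so Proposition 3(a) applies. When $\ell>I_+$, we have $\sigma_Am=\Omega(n^{e_1}/L^{21})$, so Proposition 3(b) applies. This proves part (i). ∎

**Proof of Corollary 1.** For the upper bound, run COMPARE and let Bob return his final labels at the nodes where the two signs differ. For the lower bound, apply Proposition 1 and (8) to the party with the smaller value of $I$. This is legitimate because the reduction is symmetric in the two parties. ∎
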